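# Dwell and Release (DaRe) in Linear Bandits: Near-Optimal Regret with Almost No Forced Exploration, and in Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Forced-exploration algorithms for linear bandits on smooth, strongly convex action sets obtain $\tilde O(\sqrt T)$ regret by knowingly giving up order $\sqrt T$ reward, relative to the action their own estimate recommends. We show that nearly all of this sacrifice is unnecessary. With Gaussian noise and a known horizon, our algorithm DaRe attains $O(\sqrt T\log T)$ regret and a design matrix with minimum eigenvalue $\Omega(\sqrt T)$, with probability $1-1/T$. With any prescribed constant probability, its total sacrifice is only polylogarithmic in $T$. A variant has Bayesian regret $O(\sqrt{T\log K})$ and expected sacrifice $O(\sqrt T/K)$, for every $2\le K\le T^{1/7}$.

We apply this to $N$ selfish agents who see one another's actions and rewards, and can therefore free-ride. For every $T\ge N^9$, their game has an exact subgame-perfect equilibrium in pure strategies in which each agent has regret $O(\sqrt{T\log N/N})$. No payments or hidden information are used. Even full cooperation cannot bring the average regret below order $\sqrt{T/N}$.

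## 1. Introduction

In a linear bandit, an agent picks an action $a_t\in\mathcal A\subset\mathbb R^n$ in each round $t\le T$ and receives $Y_t=\theta^{\star\top}a_t+\varepsilon_t$, where $\theta^\star$ is unknown. Let $h(\theta)=\max_{a\in\mathcal A}\theta^\top a$, and let $a^\star(\theta)$ attain the maximum. The regret is
$$\mathscr R(T)=\sum_{t=1}^T r_{\theta^\star}(a_t),\qquad r_\theta(a)=h(\theta)-\theta^\top a .$$
After $t$ rounds, the design matrix and the regularized least squares estimate are
$$V(t)=\lambda I+\sum_{s\le t}a_sa_s^\top,\qquad \hat\theta(t)=V(t)^{-1}\sum_{s\le t}a_sY_s .$$

The *greedy* action $a^\star(\hat\theta)$ can settle on a wrong answer forever (Lai and Robbins, 1982; Keskin and Zeevi, 2018), so algorithms depart from it on purpose. We measure these departures by the *exploration cost*
$$\mathscr E(T)=\sum_{t=1}^T r_{\hat\theta(t-1)}(a_t),$$
the reward that the agent believes it is giving up. How large must this cost be for the regret to be near-optimal?

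The work closest to ours is that of Güçlü and Bose (2024). On sublevel sets of strongly convex functions, they take $\lambda_{\min}(V(T))$ as the quality of inference and show, informally, that
$$\text{Inference Quality}\lesssim\text{Regret},\qquad(\text{Regret})(\text{Inference Quality})\gtrsim T .\tag{1}$$
Their algorithm TRAiL acquires the necessary information through tangential perturbations of variance of order $t^{-1/2}$, at an exploration cost of order $\sqrt T$. Algorithms with separate exploration rounds pay the same order (Abbasi-Yadkori et al., 2009; Rusmevichientong and Tsitsiklis, 2010; Zhang et al., 2025). One might therefore expect
$$(\text{Regret})(\text{Exploration Cost})\gtrsim T .\tag{2}$$

We prove that (2) is false. The relations (1) require actions that *are* suboptimal, but those actions need not *look* suboptimal when they are played. A greedy agent stuck at a wrong action measures that action's reward very precisely. The measurement becomes useful once the agent moves elsewhere. DaRe arranges a sequence of such traps and releases the agent from each at the right time.

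The exploration cost is also the payment needed to make myopic users, who see all past data, follow an algorithm (Frazier et al., 2014). With finitely many arms, Wang and Huang (2018) show that payments of the same order as the optimal regret are necessary. For linear models, Wang et al. (2021) obtain $\tilde O(\sqrt T)$ bounds on both. Other work avoids payments by relying on diverse contexts (Bastani et al., 2021) or by hiding the history from users (Kremer et al., 2014; Schiffer and Sellke, 2025). Our action set is fixed and all data are public. We know of no earlier algorithm in this setting with $\tilde O(\sqrt T)$ regret and $o(\sqrt T)$ exploration cost.

Güçlü and Bose suggest cooperative multi-agent learning as a direction for their methods. We treat the harder case of selfish agents. Information is then a public good, and Markov equilibria of two-armed models provide too little of it (Bolton and Harris, 1999; Keller et al., 2005). Hörner et al. (2022) restore efficiency in some of these models with non-Markov strategies and an infinite horizon. Barnea et al. (2026) study strategic collaboration with finitely many arms.

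Our game has a continuum of actions and a finite horizon. An agent who acquires information $S$ by forced exploration pays about $S$ now and $T/S$ later. She would stop at $S\approx\sqrt T$ however many others benefit, which suggests that selfish agents gain at most a constant factor from pooling data. We show that they can gain almost the full factor $\sqrt N$.

### 1.1 Summary of Contributions

- *Inference without forced exploration.* The end-of-horizon regret and inference rates of TRAiL can be obtained at a polylogarithmic exploration cost.
- *A logarithmic trade-off.* In expectation, dividing the exploration cost by $K$ multiplies the regret by at most order $\sqrt{\log K}$.
- *Near-cooperative equilibria.* We determine the regret of the best subgame-perfect equilibrium up to a factor of order $\sqrt{\log N}$.

### 1.2 Paper Organization

Section 2 describes the algorithm and Section 3 outlines the results. Section 4 collects geometric facts. Sections 5 and 6 prove the high-probability and expected bounds. Section 7 treats selfish agents, and Section 8 concludes.

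## 2. The Algorithm

Consider first the unit disc. If the agent starts by playing $e_1$, its estimate stays on the first axis and greedy play repeats $\pm e_1$. Let it *dwell* there for $\sqrt T$ rounds, at no exploration cost. Then *release* the second coordinate by playing $e_2$ a few times. If $\theta_2^\star$ is not small, greedy play moves to a direction independent of $e_1$, and $\lambda_{\min}(V)$ grows to order $\sqrt T$.

On a general action set, greedy play does not stay in a subspace. We must build each trap by choosing suitable coordinates and adjusting the estimate. We work under the following assumptions.

**Assumption 1 (Action Set).** $n\ge2$ and $\mathcal A=\{a:g(a)\le0\}$, where $g$ is strongly convex, three times continuously differentiable, and $g(0)<0$.

**Assumption 2 (Noise Process).** The $\varepsilon_t$ are independent standard Gaussians.

**Assumption 3 (Parameter).** Either (a) $\theta^\star$ is fixed, with $0<\theta_{\min}\le\|\theta^\star\|\le\theta_{\max}$, or (b) $\theta^\star\sim\mathcal N(0,\lambda^{-1}I)$, independently of the noise.

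Under 3(b), the posterior is $\mathcal N(\hat\theta,V^{-1})$ for every policy. Constants $c,C,T_0$ depend only on $g$ and $\lambda$, and under 3(a) also on $\theta_{\min},\theta_{\max}$. The symbols $\hat\theta$ and $V$ denote current values, and subscripts $i,j$ denote coordinates.

**Probes.** The set $\mathcal A$ contains a ball of some radius $a_0$ about the origin. To *probe* a vector $v\neq0$, play $v/\sqrt p$ for $p=\lceil\|v\|^2/a_0^2\rceil$ rounds. This adds $vv^\top$ to $V$ and adds $v(v^\top\theta^\star+Z)$ to $\sum a_sY_s$, where $Z$ is a fresh standard Gaussian.

**Initialization at precision $\tau$.** Put $F=h^2/2$. Lemma 1 shows that $m_-I\preceq\nabla^2F\preceq m_+I$ away from the origin, for constants $m_\pm>0$. For $\tau\ge4\lambda/m_-$, the following steps take at most $C\tau$ rounds.

1. Probe along the axes so that $V=\frac12m_-\tau I$. Call the estimate $\theta^\circ$, and put $M=\nabla^2F(\theta^\circ)$.
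2. Probe along the eigenvectors of $M$ so that $V=\tau M$. Call the new estimate $\bar\theta$.
3. Change coordinates by $\theta\mapsto M^{1/2}\theta$ and $a\mapsto M^{-1/2}a$, keeping the same symbols. This preserves rewards, regret and exploration cost, and distorts norms by bounded factors. Put $\rho=\|\theta^\circ\|$.
4. Using only the data from step 1, choose an orthonormal basis $(e_i^\circ)$ with $e_1^\circ=\theta^\circ/\rho$. Rotate it in the plane of $\theta^\circ$ and $\bar\theta$ to a basis $(e_i)$ with $e_1=\bar\theta/\|\bar\theta\|$.

From now on we use the basis $(e_i)$. At this point
$$V=\tau I,\qquad\nabla^2F(\theta^\circ)=I,\qquad\bar\theta_i=0\ \ (i\ge2).$$

Every later dwell action will lie in the span of the released coordinates. The other coordinates are called *dormant*. While there are dormant coordinates, every probe lies on an axis, so $V$ is block diagonal. In particular, for dormant $i$, the values $V_{ii}$ and $\hat\theta_i$ change only when axis $i$ is probed.

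Let $\Pi_j$ be the projection onto $\mathcal W_j=\operatorname{span}(e_1,\dots,e_j)$. The constants $\kappa$ and $c_0$ below are fixed in Section 5.

**Algorithm 1 (DaRe).** Given $T$ and $\delta$, set
$$\tau=\delta^{-4}\log^9T,\quad Q=\delta^{-2}\log^2T,\quad\bar G=\frac{\sqrt\tau}{\log T},\quad k_\star=\Big\lceil\log_2\frac{\tau\sqrt T}{\delta^2}\Big\rceil .$$

1. Initialize at precision $\tau$.
2. For stages $j=1,\dots,n$, release coordinate $j$ by probing $\sqrt{Q\tau}\,e_j$. Then, for epochs $k=0,\dots,k_\star$:
   - *Choose a target.* Put $x=\Pi_j\hat\theta$, and let $y$ minimize $F$ subject to $\Pi_jy=x$.
   - *Steer.* For each $i>j$, let $G=V_{ii}(\hat\theta_i-y_i)$. While $1/T<|G|\le\bar G$, probe $\kappa Ge_i$ and recompute $G$, at most $J=\lceil16\kappa^{-2}\log T\rceil$ times.
   - *Dwell.* Play $a^\star(y)$ for $2^k$ rounds.
3. If necessary, probe along eigenvectors of $V$ so that $V\succeq c_0\sqrt T\,I$.
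4. Play greedily in all remaining rounds.

The choice of $y$ gives $\nabla F(y)=h(y)a^\star(y)\in\mathcal W_j$, so dwell actions lie in $\mathcal W_j$ as promised. Steering samples a dormant coordinate until its estimate reaches the target. It is a form of sampling to a foregone conclusion (Anscombe, 1954). It does not mislead a Bayesian observer, since $\hat\theta$ remains the posterior mean.

## 3. Theoretical Results

- Theorem 3 shows that DaRe has regret $O(\delta^{-2}\sqrt T\log T)$ and $\lambda_{\min}(V(T))=\Omega(\sqrt T)$ with probability $1-1/T$. Its exploration cost is $O(\delta^{-6}\log^{11}T)$ with probability $1-\delta$. Both statements are uniform in $\theta^\star$.
- Theorem 5 gives a policy with $\mathbb E\mathscr R(T)=O(\sqrt{T\log K})$ and $\mathbb E\mathscr E(T)=O(\sqrt T/K)$. Thus a platform that discloses all its data can lead myopic users to regret $O(\sqrt{T\log T})$ with expected payments $O(T^{5/14})$.
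- Theorem 7 gives a subgame-perfect equilibrium with regret $O(\sqrt{T\log N/N})$ per agent. It also gives a lower bound of order $\sqrt{T/N}$ for all joint strategies.

## 4. Geometric Properties of the Action Set

The first lemma records standard consequences of Assumption 1; compare Güçlü and Bose (2024, Section 4). The second says that, after initialization, the action set is locally close to a Euclidean ball.

**Lemma 1.**

(a) Away from the origin, $F$ is $C^3$ and $m_-I\preceq\nabla^2F\preceq m_+I$ for some $m_\pm>0$. Consequently $F$ is strongly convex and $\nabla F$ is a bi-Lipschitz bijection of $\mathbb R^n$.

(b) For all $x$ and all $y\ne0$, $\;r_x(a^\star(y))\le C\|x-y\|^2/\max\{\|x\|,\|y\|\}$.

(c) For $x\ne0$ and $a\in\mathcal A$, $\;r_x(a)\ge c\|x\|\,\|a-a^\star(x)\|^2$.

*Proof.* (a) For $\theta\ne0$, the point $a=a^\star(\theta)$ solves $\nabla g(a)=\omega\theta$ and $g(a)=0$, with $\omega>0$. Put $H=\nabla^2g(a)$. By the implicit function theorem, $a^\star=\nabla h$ is $C^2$, and
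$$\nabla^2h(\theta)=\omega\Big(H^{-1}-\frac{H^{-1}\theta\theta^\top H^{-1}}{\theta^\top H^{-1}\theta}\Big).$$
This matrix is positive semidefinite with kernel $\mathbb R\theta$. Since $\theta^\top\nabla h(\theta)=h(\theta)>0$, the matrix $\nabla^2F=\nabla h\nabla h^\top+h\nabla^2h$ is positive definite. It is continuous and homogeneous of degree zero, which gives the uniform bounds.

(b) We have $r_x(a^\star(y))=h(x)-h(y)-\nabla h(y)^\top(x-y)$. If $\|x-y\|\le\frac12\max\{\|x\|,\|y\|\}$, apply Taylor's theorem with $\|\nabla^2h(z)\|\le C/\|z\|$. Otherwise use the Lipschitz bound $C\|x-y\|$.

(c) Strong convexity of $g$ gives $0\ge g(a)\ge-\omega\,r_x(a)+c\|a-a^\star(x)\|^2$, and $\omega\le C/\|x\|$. ∎

For $y\ne0$, let $b(y)=y/\gamma(y)$ be the boundary point of $\mathcal A$ on the ray through $y$. The gauge $\gamma$ satisfies $\gamma(y)\le C\|y\|$.

**Lemma 2.** After initialization, if $\|y-\theta^\circ\|\le\rho/2$, then for every $x$,
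$$\|\nabla F(y)-y\|\le\frac{C\|y-\theta^\circ\|^2}{\rho},\tag{3}$$
$$r_x(b(y))\le\frac{C\|x-y\|^2}{\rho}+\frac{C\|y-\theta^\circ\|^4}{\rho^3}.\tag{4}$$

*Proof.* Euler's identity gives $\nabla F(\theta^\circ)=\nabla^2F(\theta^\circ)\theta^\circ=\theta^\circ$. The third derivatives of $F$ are at most $C/\rho$ on the ball in question, so (3) is Taylor's theorem.

Let $y'$ solve $\nabla F(y')=y$. Then $a^\star(y')=b(y)$ and $\|y'\|\ge c\rho$. Also $\|y'-y\|\le C\|y-\nabla F(y)\|$. Now (4) follows from Lemma 1(b) and (3). ∎

## 5. Guaranteed Inference and Regret at Polylogarithmic Cost

**Theorem 3.** Suppose Assumptions 1, 2 and 3(a) hold, $T\ge T_0$, and $T^{-1/13}\le\delta\le1/2$. Then Algorithm 1 satisfies
$$\mathbb P\Big\{\mathscr R(T)\le C\delta^{-2}\sqrt T\log T\ \text{ and }\ \lambda_{\min}(V(T))\ge c\sqrt T\Big\}\ge1-\frac1T,$$
$$\mathbb P\Big\{\mathscr E(T)\le C\delta^{-6}\log^{11}T\Big\}\ge1-\delta .$$

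By (3), steering only has to correct a second-order error. This error is much smaller than the uncertainty in a dormant coordinate, and the next lemma shows that such corrections rarely fail. We then show that the dwell actions alone provide all the required information, so that line 3 of the algorithm is seldom needed.

Say that a steering run *succeeds* if it ends with $|G|\le1/T$.

**Lemma 4.** There is an absolute constant $\kappa>0$ with the following property. If a steering run starts at $G_0$ and $\bar G\,|\theta_i^\star-y_i|\le1/16$, then its conditional probability of failure is at most $2(|G_0|/\bar G)^{1/2}$.

*Proof.* One probe replaces $G$ by $GU$, where
$$U=1+\kappa Z+\kappa^2d,\qquad d=G(\theta_i^\star-y_i),\qquad|d|\le\tfrac1{16}.$$
For $v\ge-1$, Taylor's theorem gives $(1+v)^{1/4}\le1+\frac v4-\frac{3v^2}{32}+\frac{7v^3}{128}$. Taking $v=U^2-1$ yields
$$\mathbb E|U|^{1/2}\le1+\kappa^2\Big(\frac14+\frac d2-\frac38\Big)+O(\kappa^4)\le1-\frac{\kappa^2}{16}$$
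for small $\kappa$.

Thus $|G|^{1/2}$, stopped at the end of the run, is a supermartingale. The probability that $|G|$ exceeds $\bar G$ is at most $(|G_0|/\bar G)^{1/2}$. By Markov's inequality, the probability that $|G|$ stays in $(1/T,\bar G]$ through all $J$ probes is at most $(T|G_0|)^{1/2}e^{-\kappa^2J/16}\le(|G_0|/T)^{1/2}$. Finally, $\bar G\le T$. ∎

*Proof of Theorem 3.* There are at most $C\log T$ steering runs. Each adds at most $CJ\bar G^2$ to a diagonal entry of $V$. Hence steering takes at most $C\tau$ rounds in total, and $V_{ii}\le C\tau$ for dormant $i$.

Lines 1 and 2 therefore use at most $CQ\tau\le C\sqrt T$ probing rounds and $C\tau\sqrt T/\delta^2=o(T)$ dwell rounds. Line 3 uses at most $C\sqrt T$ rounds. So line 3 is completed before time $T$, which proves the eigenvalue bound.

By Abbasi-Yadkori et al. (2011, Theorem 2), the event
$$\mathcal G=\big\{\|\hat\theta(t)-\theta^\star\|_{V(t)}^2\le C\log T\text{ for all }t\le T\big\}$$
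has probability at least $1-1/T$. Put $\eta=\sqrt{\log T/\tau}$. On $\mathcal G$, the estimates $\theta^\circ$ and $\bar\theta$, and all estimates after initialization, lie within $C\eta$ of $\theta^\star$. In particular $c\le\rho\le C$.

*Step 1: regret.* Work on $\mathcal G$ and fix an epoch of stage $j$. Since $\Pi_j\bar\theta=\bar\theta$, we have $\|x-\theta^\circ\|\le C\eta$. Both $x$ and $\nabla F(y)$ lie in $\mathcal W_j$, which is orthogonal to $x-y$. Strong convexity gives
$$c\|x-y\|^2\le(\nabla F(x)-\nabla F(y))^\top(x-y)=(\nabla F(x)-x)^\top(x-y).$$
By (3),
$$\|y-x\|\le C\eta^2,\qquad\|\nabla F(y)-x\|\le C\eta^2.\tag{5}$$

Thus $\|y-\theta^\star\|\le C\eta$. By Lemma 1(b), each dwell round has regret at most $C\eta^2$, for a total of $C\delta^{-2}\sqrt T\log T$. Probes contribute $C\sqrt T$. Each round of line 4 contributes $C\log T/\sqrt T$. This proves the first claim.

*Step 2: no coordinate is too small.* For $i\ge2$ we have $\theta_i^\star=e_i^\top(\theta^\star-\bar\theta)$. On $\mathcal G$ we have $\|e_i-e_i^\circ\|\le C\eta$, so $\theta^\star_i$ differs from $e_i^{\circ\top}(\theta^\star-\bar\theta)$ by at most $C\eta^2=o(\delta/\sqrt\tau)$.

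The second step of initialization adds at least $\tau I/2$ to $V$. Given the data from the first step, $e_i^{\circ\top}(\theta^\star-\bar\theta)$ is therefore Gaussian with variance at least $1/(2\tau)$. Also $\theta_1^\star\ge c$ on $\mathcal G$. With $c_1=1/(9n)$, it follows that on $\mathcal G$, outside an event of probability $\delta/3$,
$$|\theta_i^\star|\ge c_1\delta/\sqrt\tau\quad\text{for all }i.\tag{6}$$

*Step 3: steering succeeds.* On $\mathcal G$, (5) gives $|y_i|\le C\eta^2$ for dormant $i$. If all earlier runs succeeded, then $\hat\theta_i$ is either zero or within $1/T$ of an earlier target. Therefore
$$|G_0|\le C\log T,\qquad\bar G|\theta_i^\star-y_i|\le C\bar G\eta\le1/16 .$$
These two inequalities are determined when the run starts, so Lemma 4 applies conditionally on them. Summing over the possible first failures, the probability that $\mathcal G$ holds and some run fails is at most $C\tau^{-1/4}\log^2T\le\delta/3$.

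For the rest of the proof, assume that $\mathcal G$ and (6) hold and that all runs succeed. This has probability at least $1-\delta$.

*Step 4: dwelling provides the information.* In stage $i$, the block of $V$ on $\mathcal W_i$ is at least $Q\tau I$. By $\mathcal G$ and (5), every target $y$ of that stage satisfies
$$\|h(y)a^\star(y)-\Pi_i\theta^\star\|\le C\sqrt{\frac{\log T}{Q\tau}}+C\eta^2=o(\delta/\sqrt\tau).\tag{7}$$

Let $u\in\mathcal W_j$ be a unit vector, and pick $i\le j$ with $|u_i|\ge n^{-1/2}$. With $\Pi_0=0$, we have $u^\top(\Pi_i\theta^\star-\Pi_{i-1}\theta^\star)=u_i\theta_i^\star$. By (6), some stage $i'\in\{i-1,i\}$ has
$$|u^\top\Pi_{i'}\theta^\star|\ge\frac{c_1\delta}{2\sqrt{n\tau}} .$$
By (7), every dwell action $a$ of stage $i'$ then has $|u^\top a|\ge c\delta/\sqrt\tau$.

At the start of epoch $k$ of stage $j$, each stage up to $j$ has had at least $2^k-1$ dwell rounds. Since also $V\succeq I$, there is a constant $c_0>0$ such that, at that time,
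$$u^\top Vu\ge c_0\,2^k\delta^2/\tau\quad\text{for all unit }u\in\mathcal W_j.\tag{8}$$
This defines $c_0$. Taking $j=n$ and $k=k_\star$ shows that line 3 makes no probes.

*Step 5: exploration cost.* During a dwell, each dormant coordinate of $\hat\theta$ is within $1/T$ of its target. On the released coordinates, $\mathcal G$ and (8) give
$$\|\Pi_j\hat\theta-x\|^2\le C\tau\log T/(2^k\delta^2).$$
By Lemma 1(b), each dwell costs at most $C\tau\delta^{-2}\log T$, and there are at most $C\log T$ dwells.

Initialization costs at most $C\tau\sqrt{\log T}$, and the other probes cost at most $CQ\tau$. Greedy rounds cost nothing. The total is at most $C\tau\delta^{-2}\log^2T=C\delta^{-6}\log^{11}T$. ∎

## 6. Analysis of Expected Regret and Cost

Selfish agents care about expectations, and Algorithm 1 handles small coordinates too crudely for that purpose. The next theorem removes this weakness.

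**Theorem 5.** Suppose Assumptions 1, 2 and 3(b) hold. For every $T$ and every $K\in[2,T^{1/7}]$, there is a policy with
$$\mathbb E\mathscr R(T)\le C\sqrt{T\log K},\qquad\mathbb E\mathscr E(T)\le C\sqrt T/K .$$

A dwell of length $d$ stores information proportional to $d(\theta_i^\star)^2$ about a dormant coordinate. Small coordinates thus need long dwells, but their size is not known in advance. We therefore probe in installments, and resume dwelling whenever the estimate returns to zero. A small coordinate is likely to return many times.

Greedy play suffices for $T<T_0$, so assume that $T$ is large. Set
$$L=\lceil\log_4K^{7/6}\rceil,\qquad\tau=\lceil4T^{1/6}\log^2T\rceil,\qquad w=\sqrt{TL},$$
$$s_l=(4^l-1)\tau,\qquad d_l=\lceil w\rho\tau(l+1)^22^l\rceil .$$
Note that $4^L\le4T^{1/6}$ and $2^{-L}\ge\log T/\sqrt\tau$.

Let $\mu_i(s)$ be the estimate of $\theta_i^\star$ based only on the initialization and the first $s$ probes of $e_i$. For $i\ge2$, call $s$ a *crossing* if $s=0$ or $\mu_i(s-1)\mu_i(s)\le0$.

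**Algorithm 2 (DaRe with levels).**

1. Initialize at precision $\tau$. If $\rho<\log^2T/\sqrt\tau$, use the *fallback*: probe $T^{1/4}e_i$ for each $i$ and go to line 4.
2. Probe $e_1$ a total of $s_L$ times. Release coordinate 1 and put $y=\mu_1(s_L)e_1$.
3. For levels $l=0,\dots,L$, and for each dormant $i$ in turn:
   - Dwell at $b(y)$ for $d_l$ rounds.
   - Probe $e_i$, possibly zero times, until its probe count is a crossing at least $s_{l+1}$, or equals $s_L$.
   - If no such crossing was reached, release $i$. Set $y_i=\mu_i(s_L)+\operatorname{sgn}(\mu_i(s_L))\,2^{-L}/\sqrt\tau$, and dwell at the new $b(y)$ for $d_l$ rounds.
4. Play greedily in all remaining rounds.

Each $i\ge2$ is released at some level $\ell_i\le L$. Moreover, $\ell_i\ge l$ exactly when there is a crossing in $[s_l,s_L]$. In the analysis we let lines 1–3 finish even if they run past time $T$. This can only increase the sums being bounded.

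Draw the outcomes of all the probes of each $e_i$ in advance. Given the initialization, $\mu_i(s)$ is a Gaussian martingale with limit $\theta_i^\star$ and variance $1/\tau-1/(\tau+s)$. On an enlarged probability space we may therefore write
$$\sqrt\tau\,(\mu_i(s)-\bar\theta_i)=B_i(u_s),\qquad\sqrt\tau\,(\theta_i^\star-\bar\theta_i)=B_i(1),\qquad u_s=\frac s{\tau+s}.$$
The $B_i$ are independent standard Brownian motions, independent of the initialization and of the dwell noise. Observe that $u_{s_l}=1-4^{-l}$, and put $\bar u=1-4^{-L}$.

Each cell $[u_{s-1},u_s]$ has length at most $1/\tau$. By the reflection principle and a union bound, with probability at least $1-CT^{-2}$,
$$\text{every }B_i\text{ oscillates by at most }2^{-L}\text{ on every cell with }s\le s_L.\tag{9}$$
Write $\mathbb P_0$ and $\mathbb E_0$ for conditioning on the initialization.

**Lemma 6.** For $i\ge2$ and $0\le l\le L$,
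$$\mathbb P_0\{\ell_i\ge l\}\le2\cdot2^{-l},\qquad\mathbb E_0\frac{\mathbf 1\{\ell_i=l\}}{(|B_i(\bar u)|+2^{-L})^2}\le C\,2^lL .$$

*Proof.* Drop the index $i$. For $l\ge1$, the event $\ell\ge l$ forces a zero of $B$ in $[1-2\cdot4^{-l},1]$. By the arcsine law, this has probability $\frac2\pi\arcsin(\sqrt2\,2^{-l})\le2\cdot2^{-l}$.

For the second bound, we claim that
$$\mathbb P_0\{\ell\le l,\ |B(\bar u)|\le x\}\le C\,2^lx^2\qquad(2^{-L}\le x\le1).\tag{10}$$
If $x\ge2^{-l-1}$, this holds because $B(\bar u)$ has a bounded density.

Otherwise $l\le L-2$. Put $v=1-4^{-l-1}$ and $\Delta=\bar u-v\in[4^{-l-2},4^{-l-1}]$. If $\ell\le l$, then $B$ has the same sign at all grid points of $[v,\bar u]$. By symmetry, take this sign to be positive. Unless (9) fails, $B\ge-x$ throughout $[v,\bar u]$.

Given $B(v)=p>0$ and $B(\bar u)=q\in(0,x]$, the Brownian bridge stays above $-x$ with probability
$$1-e^{-2(p+x)(q+x)/\Delta}\le4x(p+x)/\Delta .$$
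Also $\mathbb E[\,|B(v)|\mid B(\bar u)=q\,]\le q+\sqrt\Delta$. Given $q$, the probability is thus at most $C2^lx$. Integrating over $q$ and adding $CT^{-2}$ proves (10).

The expectation in the lemma is at most $1+\sum_{k=0}^L4^{k+1}\mathbb P_0\{\ell\le l,\ |B(\bar u)|\le2^{-k}\}$. Now apply (10). ∎

*Proof of Theorem 5.* Call a quantity *negligible* if it is at most $CT^{1/3}\log^7T$. Such a quantity is at most $C\sqrt T/K$.

*Step 1: probes and the fallback.* In any round, the regret is at most $C\|\theta^\star\|$ and the cost is at most $C\sup_t\|\hat\theta(t)\|$. Both bounds have bounded second moments, the latter by Doob's inequality. Apart from the fallback, there are at most $C\tau4^L$ probing rounds, so they contribute negligibly.

In the original coordinates, $\theta^\circ$ has a bounded density. Since $n\ge2$,
$$\mathbb P\{\text{fallback}\}\le\frac{C\log^4T}{\tau},\qquad\mathbb E[\rho^{-2};\ \text{no fallback}]\le C\log T.\tag{11}$$
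Given that the fallback occurs, $\theta^\star$ still has a bounded second moment. Its $C\sqrt T$ probing rounds therefore also contribute negligibly.

The fallback probes provide an estimate $\theta^\star+T^{-1/4}Z$, with $Z$ a standard Gaussian vector. Greedy play minimizes posterior expected regret, so it does at least as well as acting on this estimate. By Lemma 1(b), the rounds after the fallback contribute at most $C\sqrt T\,\mathbb E\|\theta^\star\|^{-1}\le C\sqrt T$.

From now on, consider runs without the fallback. Let $\mathcal H$ be the event that (9) holds, that $\|\theta^\star-\theta^\circ\|\le\log T/\sqrt\tau$, and that $\max_{i,\,u\le1}|B_i(u)|\le\log T$. Its complement has probability at most $CT^{-2}$. By Cauchy–Schwarz, it contributes at most $C$ over $T$ rounds.

On $\mathcal H$ we have $\|\theta^\star\|\ge\rho/2$, and every target satisfies $\|y-\theta^\circ\|\le C\log T/\sqrt\tau\le\rho/2$. So (4) applies to all dwell rounds.

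*Step 2: the curvature term.* Let $D$ be the total number of dwell rounds. By Lemma 6,
$$\mathbb E_0D\le C\sum_{l\le L}d_l2^{-l}\le Cw\rho\tau L^3.\tag{12}$$
On $\mathcal H$, the second term of (4) is at most $C\log^4T/(\tau^2\rho^3)$. By (11) and (12), its expected sum is at most $CwL^3\log^5T/\tau$, which is negligible. It remains to bound the first term of (4).

*Step 3: regret while dwelling.* During a dwell at level $l$, each dormant coordinate rests at a crossing $s\ge s_l$, where $|B_j(u_s)|\le2^{-L}$ by (9). Hence on $\mathcal H$, for every coordinate $j$, dormant or released,
$$\sqrt\tau\,|\theta_j^\star-y_j|\le2^{-L}+\max_{1-4^{-l}\le u\le1}|B_j(1)-B_j(u)| .$$
The right side has second moment at most $C4^{-l}$. With $x=\theta^\star$, the first term of (4) thus contributes at most
$$C\sum_{l\le L}\frac{d_l4^{-l}}{\rho\tau}\le Cw .$$

*Step 4: cost while dwelling.* Now take $x=\hat\theta$ in (4). For dormant $j$, block diagonality gives $\hat\theta_j=\mu_j(s)$. So $(\hat\theta_j-y_j)^2\le4^{-L}/\tau$ on $\mathcal H$.

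For released $j$, the target $y_j$ is known before the round. By conditional Jensen, we may replace $(\hat\theta_j-y_j)^2$ in the expected sum by $(\theta_j^\star-y_j)^2$. The latter is at most
$$\frac2\tau\Big(4^{-L}+(B_j(1)-B_j(\bar u))^2\Big).$$
The schedule depends on the Brownian motions only up to time $\bar u$, so $D$ is independent of these last increments. By (12), the first term of (4) contributes at most
$$CwL^34^{-L}\le C\sqrt T\,L^{7/2}K^{-7/6}\le C\sqrt T/K .$$
Greedy rounds cost nothing, so this proves the bound on $\mathbb E\mathscr E(T)$.

*Step 5: regret of the greedy rounds.* The average reward in a dwell at level $l$, multiplied by $\gamma(y)$, estimates $y^\top\theta^\star$ with variance $\gamma(y)^2/d_l$. The targets just before and just after the release of $i$ differ by $y_ie_i$. Subtracting the two estimates and dividing by $y_i$ gives an estimate $\tilde\theta_i$ of $\theta_i^\star$. The first dwell, which lies on the first axis, gives $\tilde\theta_1$.

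The schedule and $\mathcal H$ do not depend on the dwell noise. Given the initialization and the Brownian motions, these estimates are therefore unbiased. On $\mathcal H$, their variances are at most $C\rho^2/(d_{\ell_i}y_i^2)$ for $i\ge2$, and $C/d_0$ for $i=1$. Since $\tau y_i^2=(|B_i(\bar u)|+2^{-L})^2$, Lemmas 1(b) and 6 give
$$\mathbb E_0\big[r_{\theta^\star}(a^\star(\tilde\theta));\mathcal H\big]\le\frac C\rho\Big(\frac1{d_0}+\sum_{l\le L}\frac{\rho^2\tau\,2^lL}{d_l}\Big)\le\frac{CL}w .$$

In expectation, greedy play does at least as well as playing $a^\star(\tilde\theta)$. Line 4 therefore contributes at most $CTL/w+C$. The total regret is at most $C(w+TL/w)\le C\sqrt{T\log K}$. ∎

## 7. Regret of Selfish Agents in Equilibrium

Now let $N$ agents share the parameter $\theta^\star$. In each of $T$ rounds, they simultaneously choose actions $a_t^i\in\mathcal A$ and receive rewards with independent noise. All actions and rewards are public, and each agent minimizes her own expected regret.

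Nobody has private information. After any history, the common belief is $\mathcal N(\hat\theta,V^{-1})$, computed from the pooled data. A pure strategy is a Borel map from public histories to actions. A profile is a *subgame-perfect equilibrium* if every strategy is a best response after every history.

**Theorem 7.** Suppose Assumptions 1, 2 and 3(b) hold.

(a) For all $N\ge2$ and $T\ge N^9$, there is a subgame-perfect equilibrium in pure strategies in which every agent has expected regret at most $C\sqrt{T\log N/N}$.

(b) For all $N,T\ge1$ and every joint strategy, the agents' average expected regret is at least $c\sqrt{T/N}$.

The constants do not depend on $N$ or $T$.

For a joint policy, let $\mathscr R$ and $\mathscr E$ be the regret and exploration cost summed over agents. Each cost is computed from the estimate at the start of its round. The next lemma converts any joint policy with low exploration cost into a good equilibrium. Its proof combines a potential function (Monderer and Shapley, 1996) with a recursion on continuation values (Abreu et al., 1990). A deviator is assigned the worst position in the continuation equilibrium.

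**Lemma 8.** There is a pure subgame-perfect equilibrium in which each agent's expected regret is at most $\frac1N\mathbb E^\pi\mathscr R+\mathbb E^\pi\mathscr E$, for every joint policy $\pi$.

*Proof.* In state $s=(m,V)$, the expected regret of action $a$ is $\Gamma(s)+r_m(a)$, where $\Gamma(s)=\mathbb E_sh(\theta^\star)-h(m)\ge0$. Both terms are continuous.

Given a profile $\mathbf a\in\mathcal A^N$, the next state $s'$ can be written as a continuous function of $(s,\mathbf a)$ and a standard Gaussian vector. Put $Pf(s,\mathbf a)=\mathbb Ef(s')$. This is invariant under permutations of $\mathbf a$. If $0\le f\le C'(1+\|m\|)$, then Fatou's lemma shows that $P$ preserves both lower and upper semicontinuity.

By backward induction, we construct functions $0\le\underline U_t\le\overline U_t\le CT(1+\|m\|)$ with two properties.

- $\underline U_t$ is lower semicontinuous and $\overline U_t$ is upper semicontinuous.
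- For each $U\in\{\underline U_t,\overline U_t\}$ and each agent $j$, the game from round $t$ has a pure subgame-perfect equilibrium $\sigma(U,j)$, Borel in the initial state. In it, agent $j$ has regret $U(s)$ and every other agent has regret at most $U(s)$.

Start with $\underline U_{T+1}=\overline U_{T+1}=0$. Given the functions at $t+1$, let $\mathcal D(s)$ be the set of pairs $(\mathbf a,u)$ such that
$$P\underline U_{t+1}(s,\mathbf a)\le u\le P\overline U_{t+1}(s,\mathbf a),\tag{13}$$
$$r_m(a^i)+u\le r_m(b)+P\overline U_{t+1}\big(s,(b,\mathbf a^{-i})\big)\quad\text{for all }i\text{ and }b\in\mathcal A.\tag{14}$$
By semicontinuity, $\mathcal D$ has a closed graph. It is also locally bounded and invariant under permutations of the agents.

To see that $\mathcal D(s)$ is nonempty, let $\mathbf a$ minimize the lower semicontinuous function
$$\Phi(\mathbf a)=\sum_ir_m(a^i)+P\underline U_{t+1}(s,\mathbf a),$$
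and take $u=P\underline U_{t+1}(s,\mathbf a)$. Minimality in coordinate $i$, together with $\underline U_{t+1}\le\overline U_{t+1}$, gives (14).

Define $\underline U_t(s)$ and $\overline U_t(s)$ as the minimum and maximum of
$$\Gamma(s)+\max_ir_m(a^i)+u$$
over $\mathcal D(s)$. They have the required semicontinuity. They also have Borel optimizers, by the measurable maximum theorem (Aliprantis and Border, 2006). The pair just constructed shows that
$$\underline U_t(s)\le\Gamma(s)+\min_{\mathbf a}\Phi(\mathbf a).\tag{15}$$

To build $\sigma(U,j)$, take the corresponding optimizer $(\mathbf a,u)$ and permute it so that agent $j$ has the largest $r_m(a^i)$. Prescribe $\mathbf a$ in round $t$, and continue as follows.

- If agent $i$ alone deviates, continue with $\sigma(\overline U_{t+1},i)$.
- Otherwise, continue with $\sigma(\underline U_{t+1},j)$ if agent 1's reward is at most a threshold $q$, and with $\sigma(\overline U_{t+1},j)$ if it is larger.

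That reward has no atoms. As $q$ runs over $[-\infty,\infty]$, agent $j$'s expected continuation regret decreases continuously between the two bounds in (13). Take the smallest $q$ at which it equals $u$; this choice is Borel in $s$.

A conforming agent $i$ has regret at most $\Gamma(s)+r_m(a^i)+u$, with equality for $i=j$. By (14), no deviation in round $t$ is profitable. Every continuation is itself subgame perfect, so $\sigma(U,j)$ is too. The growth bound holds because $U$ is an expected regret over at most $T$ rounds. This completes the induction.

Finally, iterating (15) along any joint policy $\pi$ gives
$$\underline U_1\le\mathbb E^\pi\sum_t\Gamma(s_t)+\mathbb E^\pi\mathscr E\le\tfrac1N\mathbb E^\pi\mathscr R+\mathbb E^\pi\mathscr E .$$
So $\sigma(\underline U_1,1)$ is the required equilibrium. ∎

*Proof of Theorem 7.* (a) Run the policy of Theorem 5 with horizon $T'=NT\ge N^{10}$ and $K=N$, distributing its actions as follows. Each dwell and each fallback probe is split among the agents, and its last round is padded with the action $0$. Every other probing action gets a round of its own, in which the other agents play $0$. In line 4, everybody plays greedily.

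The action $0$ reveals nothing. The proof of Theorem 5 also applies when $\hat\theta$ is the posterior mean at the start of the round. The only additional regret and cost come from the zero actions, whose number is at most
$$CN\tau4^L\le CN^{13/6}(T')^{1/6}\log^2T'\le C\sqrt{T'}/N .$$
Hence $\mathbb E\mathscr R\le C\sqrt{NT\log N}$ and $\mathbb E\mathscr E\le C\sqrt{T/N}$. Lemma 8 gives the claim.

(b) A joint strategy is a single-agent policy with $T'=NT$ actions, so we can follow the van Trees argument of Güçlü and Bose (2024, Section 7). Fix $\theta'\ne0$ and a unit vector $u\perp a^\star(\theta')$. Put $\psi(\theta)=u^\top a^\star(\theta)$, and let $z(\theta)$ be the projection of $u$ onto $a^\star(\theta)^\perp$. Since $u\notin\mathbb R\theta'$, we have $z^\top\nabla\psi\ge c$ on a small ball about $\theta'$.

Let $\varrho$ be a probability density on that ball which is the square of a smooth, compactly supported function. Under this prior, put $X=\mathbb E\sum_{t\le T'}\|a_t-a^\star(\theta)\|^2$. The Fisher information in direction $z$ is at most $\mathbb E_\theta\sum_t(z^\top a_t)^2$, and its prior mean is at most $X$. The van Trees inequality (Gill and Levit, 1995, Theorem 1) gives, for each $t$,
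$$\mathbb E\big(u^\top a_t-\psi(\theta)\big)^2\ge\frac{(\mathbb E\,z^\top\nabla\psi)^2}{X+\int(\operatorname{div}(z\varrho))^2/\varrho}\ge\frac c{X+C}.$$
Summing over $t$ gives $X(X+C)\ge cT'$, so $X\ge c\sqrt{T'}$.

By Lemma 1(c), the total regret under $\varrho$ is at least $c\sqrt{NT}$. The Gaussian prior dominates a constant multiple of $\varrho$, so the same holds under it. Divide by $N$. ∎

## 8. Conclusions and Future Work

On curved action sets, near-optimal regret requires information of order $\sqrt T$. We showed that almost all of it can come from actions that look nearly optimal when they are played. As a consequence, selfish agents with public data can come within a factor of order $\sqrt{\log N}$ of full cooperation, in an exact finite-horizon equilibrium.

Our results use Gaussian noise, a known horizon, and an action set with the origin in its interior. TRAiL allows subgaussian noise and guarantees inference at intermediate times, whereas DaRe postpones learning on purpose. We have not optimized the exponents or the dependence on the dimension.

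Three questions remain open. We do not know whether the factors $\sqrt{\log K}$ and $\sqrt{\log N}$ are necessary. We do not know whether the exploration cost can be polylogarithmic in expectation. Finally, Theorem 7 concerns the best subgame-perfect equilibrium, and the regret of the worst one is undetermined.

## References

- Y. Abbasi-Yadkori, A. Antos, and C. Szepesvári. Forced-exploration based algorithms for playing in stochastic linear bandits. *COLT Workshop on On-line Learning with Limited Feedback*, 2009.
- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58, 1990.
- C. Aliprantis and K. Border. *Infinite Dimensional Analysis*, 3rd edition. Springer, 2006.
- F. Anscombe. Fixed-sample-size analysis of sequential observations. *Biometrics*, 10, 1954.
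- I. Barnea, O. Schlisselberg, and Y. Mansour. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.
- H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67, 2021.
- P. Bolton and C. Harris. Strategic experimentation. *Econometrica*, 67, 1999.
- P. Frazier, D. Kempe, J. Kleinberg, and R. Kleinberg. Incentivizing exploration. *ACM EC*, 2014.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.
- A. Güçlü and S. Bose. Tangential randomization in linear bandits (TRAiL): guaranteed inference and regret bounds. arXiv:2411.12154, 2024.
- J. Hörner, N. Klein, and S. Rady. Overcoming free-riding in bandit games. *Review of Economic Studies*, 89, 2022.
- G. Keller, S. Rady, and M. Cripps. Strategic experimentation with exponential bandits. *Econometrica*, 73, 2005.
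- N. B. Keskin and A. Zeevi. On incomplete learning and certainty-equivalence control. *Operations Research*, 66, 2018.
- I. Kremer, Y. Mansour, and M. Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy*, 122, 2014.
- T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 3, 1982.
- D. Monderer and L. Shapley. Potential games. *Games and Economic Behavior*, 14, 1996.
- P. Rusmevichientong and J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 35, 2010.
- B. Schiffer and M. Sellke. Geometry meets incentives: sample-efficient incentivized exploration with linear contexts. arXiv preprint, 2025.
- H. Wang, H. Xu, C. Li, Z. Liu, and H. Wang. Incentivizing exploration in linear bandits under information gap. arXiv preprint, 2021.
- S. Wang and L. Huang. Multi-armed bandits with compensation. *NeurIPS*, 2018.
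- R. Zhang, H. Hadiji, and R. Combes. Linear bandits on ellipsoids: minimax optimal algorithms. *COLT*, 2025.
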